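# Counterfactual Dominance: A Complete Criterion for Protocols with Perfect Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual randomization lets an agent see a unit's natural decision, override it, and show different values to different mechanisms. Raghavan and Bareinboim (2025) found its optimal use in one bandit diagram and left sequential problems on arbitrary diagrams open. We study *protocols*: fixed sequences of measurements and interventions on one unit, in which the values written may depend on the values measured. Take two protocols $\mathsf P$ and $\mathsf Q$ on an acyclic diagram with a single reward, where $\mathsf Q$ has perfect recall. We give a polynomial-time graphical test of whether $\mathsf Q$ is at least as good as $\mathsf P$ in every causal model with finite domains of unrestricted size. The answer obeys a zero–one law. If the test succeeds, $\mathsf Q$ can reproduce the reward distribution of every policy for $\mathsf P$. If it fails, there are models in which $\mathsf P$ earns 1 and $\mathsf Q$ earns arbitrarily little. This determines which members of any family of perfect-recall protocols can be discarded. When all non-latent variables are observed, it also decides whether counterfactual protocols can ever beat Fisherian ones. That question is solvable in polynomial time if the order of events is fixed, and is NP-complete if the agent chooses the order.

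## 1 Introduction

The *Pearl Causal Hierarchy* separates observational ($\mathcal L_1$), interventional ($\mathcal L_2$) and counterfactual ($\mathcal L_3$) distributions (Bareinboim et al., 2022). Part of the third layer can be reached physically. An agent may record the decision a unit was about to take and then enforce another one, and doing so can raise its reward (Bareinboim et al., 2015; Zhang & Bareinboim, 2022; Stensrud et al., 2024).

Raghavan & Bareinboim (2025) extended this ability to *counterfactual randomization*, which sets a variable as perceived by some of its children. They characterized the distributions that are *realizable* when each mechanism can operate on a unit only once. For a four-variable bandit template, they proved that one realizable strategy is optimal in every model. They named sequential decisions on arbitrary graphs as an important open extension.

On a general diagram the agent must choose which mechanisms to override, which to probe, which children see which values, and in what order. Some choices are never needed, and others are essential. This leads to our central question: *when does the diagram guarantee that one realizable way of acting is at least as good as another?*

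Earlier criteria treat particular comparisons. They cover interventions without observations (Lee & Bareinboim, 2018) and the removal of one observation (van Merwijk et al., 2022). Closest to our work is the sequential imitation criterion of Kumor et al. (2021), for two agents who act on the same variables in the same order but see different things. We allow the observations, the controlled edges and the order to differ at once.

Our contributions are as follows. Throughout, there is one reward variable, and models range over all finite domains.

- In Sec. 2 we define *protocols*, which include observational, interventional and counterfactual ways of acting.
- In Sec. 3 we give the polynomial-time algorithm **CTF-DOMINATE**, which decides whether a perfect-recall protocol dominates an arbitrary protocol. Every failure of dominance can be made nearly total (Thm. 3.3). As a result, a family of perfect-recall protocols matches a given protocol in all models only if one member does so alone (Thm. 3.4). This identifies the smallest subfamilies that always contain an optimum (Cor. 3.5).
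- In Sec. 4 we apply these results to diagrams whose non-latent variables are all observed.
  - We characterize when counterfactual protocols can beat Fisherian ones (Thm. 4.2). The test takes polynomial time under fixed timing and is NP-complete under free timing (Thm. 4.3).
  - With free timing and separate control of every edge between observables, exactly $m!$ protocols are needed. Here $m$ counts the other members of the reward's district that have an observable parent, and the reward is assumed to have one (Thm. 4.4).

All proofs are in the appendices.

**Preliminaries.** A causal diagram $\mathcal G$ is a finite directed acyclic graph with a childless vertex $Y$, the *reward*. Latent variables are explicit vertices. A bidirected edge $A\leftrightarrow B$ abbreviates a latent root with children $A$ and $B$. A *district* is a connected component of the bidirected edges.

A structural causal model (SCM) $\mathcal M$ on $\mathcal G$ gives each vertex $V$ a finite domain and a mechanism. The mechanism computes $V$ from the values on its incoming edges and a noise $U_V$. The noises are independent, and $Y$ takes values in $[0,1]$. We use the same letter for a variable and its mechanism.

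## 2 Decision protocols

**Definition 2.1 (Protocol).** A *protocol* is a sequence of distinct steps of three kinds, ending with $\mathrm{Run}(Y)$.

1. $\mathrm{Run}(V)$ lets the mechanism of $V$ operate.
2. $\mathrm{Read}(V)$, placed after $\mathrm{Run}(V)$, reveals its output to the agent.
3. A *write* is a nonempty set of edges with a common tail, on which the agent places one value from the tail's domain. Different writes are disjoint.

If $V$ is run, each edge into $V$ either belongs to an earlier write or is *natural*. A natural edge belongs to no write, has a tail that was run earlier, and carries that tail's output.

Each write has a *context*, a subset of the earlier readings and writes. The protocol has *perfect recall* if every context contains all of them. ∎

No mechanism is run twice, which is the fundamental constraint of experimentation of Raghavan & Bareinboim (2025). A Fisherian intervention on $X$ writes all edges out of $X$ together and does not run $X$. A counterfactual intervention may write only some of these edges, and $X$ may still be run and read.

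A *policy* makes each written value a function of its context. The *value* $\mathrm{val}_{\mathcal M}(\mathsf P)$ is the largest expected reward of a policy for $\mathsf P$. A randomized policy is a mixture of policies, so it cannot do better.

An *adaptive strategy over* a family $\mathcal Q$ of perfect-recall protocols may also choose its next step from what it has seen. The sequence of steps it executes must always belong to $\mathcal Q$. Every family is finite, since a diagram has finitely many protocols, and we take families to be nonempty.

**Example 1 (An advantage without confounding bias).** Consider $X\to Y$ with $X\leftrightarrow W\leftrightarrow Y$. Let the two latents $L_1,L_2$ be uniform on $\mathbb Z_d$. Set $X=L_1$ and $W=L_1-L_2$, and let $Y=1$ exactly when the value on $X\to Y$ equals $L_2$.

The natural decision is independent of every potential outcome $Y_x$. Leaving $X$ alone earns $1/d$, and so does reading $W$ and then overriding $X$. An agent who reads both $W$ and the natural $X$, and writes $X-W$, earns 1. ∎

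We will see that whenever a perfect-recall protocol can fall short of another protocol, it can fall short this badly.

## 3 Counterfactual dominance

**Definition 3.1 (Dominance).** $\mathsf Q$ *dominates* $\mathsf P$ if $\mathrm{val}_{\mathcal M}(\mathsf Q)\ge \mathrm{val}_{\mathcal M}(\mathsf P)$ for every SCM $\mathcal M$ on $\mathcal G$. Two protocols are *equivalent* if each dominates the other. ∎

Let $e$ be an edge into a mechanism run by $\mathsf P$. Its *source* in $\mathsf P$ is its tail if $e$ is natural, and the write containing $e$ otherwise.

The *flow graph* $\Gamma_{\mathsf P}$ has as nodes the writes of $\mathsf P$ and the mechanisms it runs. Each edge $e$ as above gives an arc, also called $e$, from its source to its head. Each write also receives an arc from every member of its context. This graph is acyclic. An arc is *shared* if it is an edge that is natural in both $\mathsf P$ and $\mathsf Q$. Both protocols then run both of its ends.

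To imitate $\mathsf P$, the protocol $\mathsf Q$ relies on some set $R$ of real mechanisms and simulates the others. Let $R\ni Y$ be a set of mechanisms run by both protocols. For a write $q$ of $\mathsf Q$, define:

- $H_q$, the connected component of $Y$ in the undirected graph on $R$ formed by the shared edges whose tail $\mathsf Q$ has not read before $q$;
- $S_q$, the members of $H_q$ that $\mathsf Q$ has not read before $q$.

Informally, $S_q$ is what still matters for the reward but is hidden when $q$ is chosen.

**Definition 3.2 (Certificate).** Such a set $R$ is a *certificate* for $(\mathsf P,\mathsf Q)$ if the following hold.

- **(C1) Control.** Every edge into $R$ that is natural in $\mathsf Q$ is shared and has its tail in $R$.
- **(C2) Separation.** Edges into $R$ that belong to the same write of $\mathsf Q$ have the same source in $\mathsf P$.
- **(C3) Information.** Let $e$ be an edge into $R$ that belongs to a write $q$ of $\mathsf Q$. If a directed path in $\Gamma_{\mathsf P}$ starts in $S_q$ and ends with the arc $e$, then its first arc is shared and has its head in $R$. ∎

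Condition (C3) includes the path consisting of $e$ alone. Since $e$ is not shared, its source cannot lie in $S_q$.

> **Algorithm 1: CTF-DOMINATE**$(\mathcal G,\mathsf P,\mathsf Q)$
>
> 1. Set $R\gets\{Y\}$.
> 2. While $R$ violates (C1), (C2) or (C3), pick a violation.
>    - If it concerns (C1) and the edge is shared, add the tail of that edge to $R$.
>    - If it concerns (C3) and the first arc is shared, add the head of that arc to $R$.
>    - Otherwise, return FAIL.
> 3. Return $R$.

Each iteration adds a vertex or stops, and violations are found by graph reachability. The running time is therefore polynomial.

**Theorem 3.3 (Completeness and zero–one law).** Let $\mathsf P$ be any protocol and $\mathsf Q$ a protocol with perfect recall. The following are equivalent.

- (a) $\mathsf Q$ dominates $\mathsf P$.
- (b) For every SCM and every policy for $\mathsf P$, some randomized policy for $\mathsf Q$ gives $Y$ the same distribution.
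- (c) $(\mathsf P,\mathsf Q)$ has a certificate.
- (d) **CTF-DOMINATE** does not return FAIL.

If they fail, there are constants $c,k$, depending only on $\mathcal G,\mathsf P,\mathsf Q$, with the following property. For every prime $d$, some SCM with binary reward and domains of size at most $d^k$ satisfies
$$\mathrm{val}_{\mathcal M}(\mathsf P)=1,\qquad \mathrm{val}_{\mathcal M}(\mathsf Q)\le c/d .\qquad ∎$$

Thus, if the diagram guarantees $\mathsf Q$ one percent of the value of $\mathsf P$, it guarantees all of it.

In Example 1, let $\mathsf P$ read $W$ and $X$ before its write $p$, and let $\mathsf Q$ read $W$ and override $X$. The algorithm adds $L_2$ by (C1). It adds $W$ by (C3), because of the path $L_2\to W\to p\to Y$, and then $L_1$ by (C1). It now fails on $L_1\to X\to p\to Y$, since $\mathsf Q$ does not run $X$.

A protocol might seem dispensable because different competitors match it in different models. The next result shows that this happens only when one competitor matches it in all models.

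**Theorem 3.4 (Families).** Let $\mathsf P$ be a protocol and $\mathcal Q$ a family of perfect-recall protocols. Exactly one of the following holds.

1. A single member of $\mathcal Q$ dominates $\mathsf P$.
2. For every $\varepsilon>0$ there is an SCM in which $\mathsf P$ has value 1 and every adaptive strategy over $\mathcal Q$ has expected reward at most $\varepsilon$. ∎

**Corollary 3.5 (Minimal complete class).** Let $\mathcal P$ be a family of perfect-recall protocols. A subfamily contains a best member of $\mathcal P$ in every SCM if and only if it meets every equivalence class that is maximal under dominance in $\mathcal P$. ∎

The family $\mathcal P$ can encode any restrictions on what may be read or written, and when. A learner that omits a maximal class suffers expected regret at least $(1-\varepsilon)T$ over $T$ rounds in some model, whatever algorithm it uses.

## 4 Applications: counterfactual decision-making on arbitrary diagrams

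In this section all latents come from bidirected edges. They are run first and never read, and their edges are never written. The other variables are *observable*. Every observable except $Y$ is read immediately after it is run, and all protocols have perfect recall.

### 4.1 When does counterfactual randomization beat Fisherian randomization?

Let $\mathbf X$ be a set of observable decision variables, with $Y\notin\mathbf X$. The edges out of each $X\in\mathbf X$ are partitioned into *ports*, the groups of edges that can be set separately. One port per variable gives the setting of Bareinboim et al. (2015). Several ports describe counterfactual mediators.

In a *Fisherian protocol*, each write consists of all edges out of some $X\in\mathbf X$, and that $X$ is not run. In a *counterfactual protocol*, every mechanism is run and the writes are exactly the ports. We consider two regimes.

- **Fixed timing.** A topological order of the observables, ending with $Y$, is given. A Fisherian protocol runs or overrides each variable in turn. The counterfactual protocol runs each in turn, and writes the ports of $X$ immediately after reading $X$.
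- **Free timing.** Fisherian protocols may use any order. There is one counterfactual protocol for each ordering of the ports. Before each write, and before $\mathrm{Run}(Y)$, it runs every remaining mechanism other than $Y$ that can be run.

Writing every port loses nothing, because the agent can copy the natural value. Running mechanisms early only adds information. Hence, in both regimes, every Fisherian protocol is dominated by a counterfactual one.

**Definition 4.1 (Core and conflict).** The *core* of a counterfactual protocol is the smallest set $K\ni Y$ of observables closed under two rules.

- (K1) If a natural edge leads from an observable $V$ into $K$, then $V\in K$.
- (K2) Let $p$ be a port with an edge into $K$, and let $V$ be run before $p$. If a bidirected path whose other vertices lie in $K$ joins $V$ to a member of $K$ run after $p$, then $V\in K$.

The core has a *conflict* if, for some $X\in\mathbf X$, it contains either $X$ and a child of $X$, or two children of $X$ served by different ports of $X$. ∎

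**Theorem 4.2 (Strict $\mathcal L_3$ advantage).** In either regime, the following are equivalent.

- (a) In some SCM, a counterfactual protocol has higher value than every Fisherian protocol.
- (b) For every $\varepsilon>0$, in some SCM a counterfactual protocol has value 1, while every adaptive strategy over Fisherian protocols earns at most $\varepsilon$.
- (c) The core of some counterfactual protocol has a conflict. ∎

**Example 2 (Timing matters).** Consider $X\to Y\leftarrow W$ with $X\leftrightarrow W$, $\mathbf X=\{X\}$ and fixed timing. If $W$ precedes $X$, the core is $\{W,Y\}$, and seeing the natural decision never helps. If $W$ follows $X$, rule (K2) adds $X$, and the advantage can be nearly total. ∎

**Theorem 4.3 (Complexity).** Condition (c) of Thm. 4.2 is decidable in polynomial time under fixed timing. Under free timing it is NP-complete, even with one port per decision variable. ∎

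### 4.2 When does the diagram determine the optimal protocol?

In the bandit template of Raghavan & Bareinboim (2025), the agent probes one mechanism and then acts. We now ask what replaces that strategy under maximal experimental capability. Timing is free, and every edge between observables is its own port.

Call a variable a *probe* if it lies in the district of $Y$, differs from $Y$, and has an observable parent. For an ordering $\sigma$ of the probes, let $\mathsf P_\sigma$ be the following protocol.

1. Run the members of the district that have no observable parent.
2. For each probe in the order $\sigma$, write its edges from observables and run it.
3. Do the same for $Y$.

**Theorem 4.4 (Optimal protocols under maximal capability).** In this setting, suppose that $Y$ has an observable parent and that there are $m$ probes. Every counterfactual protocol is dominated by some $\mathsf P_\sigma$, and no $\mathsf P_\sigma$ dominates another. The counterfactual protocols have exactly $m!$ maximal classes. ∎

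So the diagram determines an optimal protocol exactly when $m\le1$. With more probes, each ordering has models in which it earns 1 and all the others earn almost nothing.

## 5 Conclusion

We gave a complete polynomial-time criterion for a perfect-recall protocol to dominate another protocol, on any acyclic diagram with one reward and unrestricted finite domains. Either the reward distribution can be imitated exactly, or almost the whole reward can be lost. The criterion tells a learner which protocols it must keep. On diagrams whose non-latent variables are observed, it also tells an experimenter whether counterfactual protocols can improve on Fisherian ones.

## Appendices

## A Discussion

**Imitation.** The link between dominance and simulation goes back to Blackwell (1953). When two agents act on the same variables in the same order, Kumor et al. (2021) give a necessary and sufficient criterion for imitation, and we claim no new criterion in that case. Our proof in App. B is a sequential back-door argument in their spirit. Thm. 3.3 adds different orders, different groupings of edges into writes, and the gap of 1 against $c/d$. That gap is what yields Thm. 3.4.

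**Where to intervene.** Lee & Bareinboim (2018) characterize possibly optimal intervention sets, which correspond to Fisherian protocols without readings. Lee & Bareinboim (2020) give graphical rules for discarding policy scopes that include observations. Park & Lee (2026) study bandits whose actions are realizable counterfactuals. Jensen & Vomlelová (2002) optimize the order of decisions when the model is known. Cor. 3.5 gives an exact pruning rule from the diagram alone, for any family with perfect recall.

**Value of information.** The core resembles the requisite observations of an influence diagram (Lauritzen & Nilsson, 2001). Complete criteria for the value of a single observation are due to Everitt et al. (2021) and van Merwijk et al. (2022). The latter also build counterexamples recursively from paths.

**Borrowed tools.** App. C uses the one-time pad (Shannon, 1949) and one-time authentication (Wegman & Carter, 1981). Deriving secure channels from one another follows the idea of Maurer & Schmid (1996). Here the mechanisms are the honest parties and the agent is the attacker. Thm. 3.4 is analogous to the union theorem for database queries of Sagiv & Yannakakis (1980).

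**Limitations.**

- The separating models use large domains and an unrestricted reward mechanism. For prescribed small domains or additive rewards, a certificate remains sufficient, but we do not claim that it is necessary.
- The separating models need not be positive. Replacing each output by a uniform value with probability $\delta$ makes them so, and changes every expected reward by at most $\delta$ times the number of vertices.
- The dominating protocol must have perfect recall. Without it, even the value of one observation is difficult to characterize (Carey et al., 2024).
- Our separations hold against adaptive strategies, but our dominance statements compare protocols. Choosing the order adaptively can improve on the best protocol of a family, by a factor of at most the size of the family (inequality (1) in App. C.3).

## B A certificate gives exact imitation

In Thm. 3.3, the implications (d)⇒(c) and (b)⇒(a) are immediate. We prove (c)⇒(b) here. App. C shows that FAIL yields the separating models, which gives (a)⇒(d).

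Fix a certificate $R$, an SCM and a policy for $\mathsf P$. The resulting values form a Bayesian network on $\Gamma_{\mathsf P}$.

Call a write of $\mathsf Q$ *active* if it contains an edge into $R$. Let $q_1,\dots,q_t$ be the active writes in order. By (C2), the edges of $q_j$ into $R$ have a common source $a_j$ in $\mathsf P$. Write $H_j,S_j$ for $H_{q_j},S_{q_j}$. Both sets shrink as $j$ grows. In this appendix, "read" refers to $\mathsf Q$.

Let $R_j$ be obtained from $R$ by removing the heads of the edges in $q_j,\dots,q_t$ and their descendants along shared edges. Then $R_1\subseteq\dots\subseteq R_{t+1}=R$. By (C1):

- every edge into $R_j$ is either shared with its tail in $R_j$, or belongs to some $q_i$ with $i<j$;
- every member of $R$ read before $q_j$ lies in $R_j$.

Let $A_j$ be the set of ancestors of $R_j\cup\{a_1,\dots,a_j\}$ in $\Gamma_{\mathsf P}$, including these nodes themselves.

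**Lemma B.1.** If $V\in S_j\cap A_j$, then $V\in R_j$ and $V\notin\{a_1,\dots,a_j\}$. Moreover, every child of $V$ in $\Gamma_{\mathsf P}$ that lies in $A_j$ belongs to $H_j\cap R_j$.

*Proof.* For $i\le j$ we have $V\in S_i$, so (C3) gives $V\ne a_i$.

Take any directed path, possibly of length zero, from $V$ to $R_j\cup\{a_1,\dots,a_j\}$. We show that $V\in R_j$ and that the first arc, if there is one, is shared with its head in $R_j$. That head then lies in $H_j$, because $V\in S_j$.

If the path ends in $R_j$ and all its arcs are shared, all its vertices lie in $R_j$, and we are done.

Otherwise we make the path end with an edge of some $q_i$ into $R$, where $i\le j$. If it ends at $a_i$, append such an edge. If it ends in $R_j$, its last non-shared arc is such an edge, and we cut the path there.

Since $V\in S_i$, (C3) shows that the first arc is shared with its head in $R$, hence in $H_i$. If this head is not read before $q_i$, it lies in $S_i$, and we apply (C3) again. The last arc is not shared, so the process stops at a member of $R$ read before $q_i$. That vertex lies in $R_i\subseteq R_j$. All arcs before it are shared, so all vertices before it lie in $R_j$ too. ∎

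Let $D_j=S_j\cap R_j$. Let $Z_j$ be the list consisting of:

- the members of $R$ read before $q_j$ that lie in $H_j$ or are tails of shared edges into $H_j$;
- the writes $q_i$ with $i<j$ that contain an edge into $H_j$.

Under $\mathsf P$, the value of $q_i$ means the value of $a_i$. Under $\mathsf Q$, the agent knows $Z_j$ when it reaches $q_j$. It draws the value of $q_j$ from the conditional distribution $\Pr_{\mathsf P}(a_j\mid Z_j)$. Inactive writes receive constants.

We prove by induction that $(D_j,Z_j)$ has the same distribution under both protocols.

*Base case.* All edges into $R_1$ are shared and come from $R_1$, so $R_1$ has the same distribution under both protocols. It contains $D_1$ and $Z_1$. If $t=0$ it contains $Y$, and we are done.

*The write $q_j$.* Factorize the distribution under $\mathsf P$ of the ancestral set $A_j$. By Lemma B.1, each factor that involves $D_j$ belongs to a mechanism in $H_j\cap R_j$. Such a mechanism lies in $D_j$ or $Z_j$, and so do all its inputs:

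- the tail of a shared edge lies in $Z_j$ if it is read before $q_j$, and in $D_j$ otherwise;
- any other input is the value of a write in $Z_j$.

Thus every factor involving $D_j$ involves only $D_j$ and $Z_j$. By Lemma B.1, neither $a_j$ nor any node represented in $Z_j$ lies in $D_j$. Hence $a_j$ is independent of $D_j$ given $Z_j$ under $\mathsf P$. It follows that $(D_j,Z_j,q_j)$ has the same distribution under both protocols.

*The next mechanisms.* Let $F_j=H_j\cap(R_{j+1}\setminus R_j)$. Its members are not read before $q_j$, so they lie in $S_j$. By Lemma B.1 they lie outside $A_j$. Under $\mathsf P$, their noises are therefore independent of $(D_j,Z_j,q_j)$. The same holds under $\mathsf Q$, where that list depends only on the noises of $R_j$ and the agent's random choices.

Every input of $F_j$ comes from $D_j$, $Z_j$, $q_j$ or $F_j$. Running $F_j$ in topological order shows that
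$$(D_j,\;Z_j,\;q_j,\;F_j)$$
has the same distribution under both protocols.

This list contains $H_j\cap R_{j+1}$. Since $H_{j+1}\subseteq H_j$, it contains $D_{j+1}$, the members of $H_{j+1}$ in $Z_{j+1}$, and the writes in $Z_{j+1}$. Any other entry of $Z_{j+1}$ is the tail of a shared edge into $H_j$. Either it was read before $q_j$ and lies in $Z_j$, or it lies in $H_j\cap R_{j+1}$. This completes the induction.

For $j=t$, the list contains $H_t$ and hence $Y$. This proves (b). ∎

## C Failure gives a nearly total separation

Fix $\mathsf P$, $\mathsf Q$ and a prime $d$, and let $\mathbb F$ be the field with $d$ elements. Constants in $O(\cdot)$ may depend on $\mathcal G,\mathsf P,\mathsf Q$ and message lengths, but not on $d$.

### C.1 Channels

A *module* is an SCM on $\mathcal G$, in which $Y$ may take values in any finite set, together with a policy for $\mathsf P$ called *honest*. Mechanisms and honest writes that we do not mention produce zero. Modules run in parallel by taking products of domains, with independent noises and componentwise honest policies.

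Let $W$ be run by both protocols. A *channel from $W$* is a module in which the mechanism of $W$ takes an extra argument, the *message* $m\in\mathbb F^\ell$. The mechanism of $Y$ outputs $\hat m\in\mathbb F^\ell\cup\{\bot\}$, and under the honest policy $\hat m=m$ always. The channel *errs* if $\hat m\notin\{m,\bot\}$.

- The channel is *authentic* if it errs with probability $O(1/d)$, uniformly over randomized agents that follow $\mathsf Q$ and also choose $m$ at the step $\mathrm{Run}(W)$.
- For a write $q$ of $\mathsf Q$, the channel is *$q$-secret* if, for every fixed choice of written values, the distribution of $\mathsf Q$'s readings before $q$ does not depend on $m$.

Call $W$ *trusted* if, for every $\ell$ and $d$, there is an authentic channel from $W$ with domains of size $d^{O(1)}$. Call $W$ *$q$-private* if these channels can also be chosen $q$-secret. The reward is $q$-private for every $q$, since it can simply output $m$.

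Each construction below runs one new module in parallel with at most two channels. The new module supplies their messages. Only the final computation at $Y$ uses their outputs, and it returns $\bot$ if either of them does. We use two facts.

**(F1)** Each constituent authentic channel still errs with probability $O(1/d)$. An agent facing that channel alone could simulate all the other parts, including the computation of its message.

**(F2)** The agent's *view* at $q$ consists of its readings and choices before $q$. Conditionally on any part of the noise, the probability of a view is a product of two factors. The first depends only on the view. The second is the conditional probability of those readings when those choices are fixed in advance. Indeed, for fixed noise, the view occurs exactly when the agent makes those choices and the mechanisms answer them with those readings.

**Lemma C.1.** Let $V\to C$ be a shared edge and $q$ a write of $\mathsf Q$.

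1. If $C$ is trusted, so is $V$. If $C$ is $q$-private and $V$ is not read before $q$, then $V$ is $q$-private.
2. If $V$ is $q$-private and not read before $q$, and $C$ is trusted, then $C$ is $q$-private.
3. Suppose $V$ is $q$-private and not read before $q$. Suppose also that a directed path in $\Gamma_{\mathsf P}$ starts with $V\to C$ and ends with an edge $e\in q$ whose head $W$ is trusted. Then $C$ is trusted.

*Proof.* (1) In the new module, $V$ outputs $m$. The mechanism $C$ sends the value it receives from $V$ through its own channel. The edge is natural in both protocols, so this value is $m$. Authenticity follows from (F1). If $V$ is not read before $q$, only the channel from $C$ could reveal $m$ before $q$, so secrecy is inherited.

(2) The mechanism $V$ draws a uniform pad $\kappa\in\mathbb F^\ell$, outputs it, and sends it through a $q$-secret authentic channel. The mechanism $C$ receives $\kappa$ along the shared edge and sends $m+\kappa$ through an authentic channel. Then $Y$ subtracts. Authenticity follows from (F1).

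For secrecy, fix the written values. Given $\kappa$, the readings of the two channels before $q$ are independent. The first has a distribution free of $\kappa$. The second depends on $m$ and $\kappa$ only through the uniform vector $m+\kappa$. The output of $V$ is not read before $q$. So the joint distribution of the readings is free of $m$.

(3) Note that $C\neq W$, since $e$ is not shared. The mechanism $V$ draws a uniform key $(\alpha,\beta)\in\mathbb F^\ell\times\mathbb F$, outputs it, and sends it through a $q$-secret authentic channel. Put
$$h(m)=\langle\alpha,m\rangle+\beta .$$
For $m\ne m'$, the values $h(m)$ and $h(m')$ are independent and uniform.

The mechanism $C$ receives the key and outputs $(m,h(m))$. Each mechanism or honest write strictly between $C$ and $W$ on the path copies this pair from its predecessor. The mechanism $W$ sends the pair it receives on $e$ through an authentic channel. If $Y$ obtains a key and a pair $(m',\tau)$ with $\tau=h(m')$ under that key, it outputs $m'$. Otherwise it outputs $\bot$. The honest policy delivers $m$.

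Now let an agent follow $\mathsf Q$. If neither constituent channel errs, the new channel can err only if the agent writes at $q$ a pair $(m',h(m'))$ with $m'\ne m$.

Apply (F2), conditioning on the key. The first channel is $q$-secret. The second receives its message only after $q$. The output of $V$ is not read before $q$. So the probability of the view depends on the key only through $h(m)$ if $C$ has been run, and not at all otherwise.

Given the view, $h(m')$ is therefore uniform for every $m'\ne m$ in the first case, and for every $m'$ in the second. The agent writes such a pair with probability at most $1/d$. Together with (F1), this proves authenticity. ∎

**Lemma C.2.** Throughout Algorithm 1, every member of $R$ is trusted, and every member of $H_q$ is $q$-private for each write $q$ of $\mathsf Q$.

*Proof.* The first statement implies the second. Walk from $Y$ along the edges defining $H_q$. Use Lemma C.1(1) to pass from a head to a tail, and Lemma C.1(2) to pass from a tail to a head.

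The first statement holds for $R=\{Y\}$. A vertex added for (C1) is trusted by Lemma C.1(1). A vertex added for (C3) is trusted by Lemma C.1(3). ∎

### C.2 End of the proof of Theorem 3.3

Suppose the algorithm returns FAIL. In each case below, Lemma C.2 supplies the channels. The reward is 1 if the stated test passes, and 0 if it fails or a channel outputs $\bot$.

*Failure of (C1).* An edge $e$ into some $W\in R$ is natural in $\mathsf Q$ and written in $\mathsf P$. In the new module all mechanisms output 0 and all honest writes are 1. The mechanism $W$ sends the value on $e$, and $Y$ tests whether it is 1. Under $\mathsf Q$ this value is 0, so the test passes only if the channel errs.

*Failure of (C2).* Edges $e,e'$ into $R$ belong to one write of $\mathsf Q$ but have different sources in $\mathsf P$. Let the source of $e$ produce 1 and the source of $e'$ produce 0. The two heads send the values they receive, and $Y$ tests whether they differ. Under $\mathsf Q$ they are equal, so the test passes only if a channel errs.

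*Failure of (C3).* A path starts at $V\in S_q$, has a first arc that is not shared, and ends with an edge $e\in q$ into some $W\in R$. The mechanism $V$ draws a uniform $\kappa\in\mathbb F$, outputs it, and sends it through a $q$-secret authentic channel. The interior nodes of the path copy from their predecessors. The mechanism $W$ sends the value on $e$, and $Y$ tests whether the two delivered values agree.

Under $\mathsf Q$, the output of $V$ does not cross the first arc. That arc leads to a write of $\mathsf P$, or leads to a mechanism that $\mathsf Q$ does not run, or is an edge that $\mathsf Q$ writes. Moreover, $V$ is not read before $q$, and $W$ is run after $q$. By (F2), the view at $q$ is independent of $\kappa$. The value written on $e$ equals $\kappa$ with probability $1/d$. Otherwise the test passes only if a channel errs.

In all three cases the honest policy earns 1. By (F1), every policy for $\mathsf Q$ earns $O(1/d)$. The number of modules and the message lengths do not depend on $d$, so all domains have size $d^{O(1)}$. ∎

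### C.3 Proofs of Theorem 3.4 and Corollary 3.5

Every adaptive strategy over $\mathcal Q$ satisfies
$$\mathbb E[Y]\le\sum_{\mathsf Q\in\mathcal Q}\mathrm{val}_{\mathcal M}(\mathsf Q).\tag{1}$$
To see this, fix the strategy's random choices. For each $\mathsf Q$, consider the policy that copies the strategy's written values for as long as the strategy would follow $\mathsf Q$. On the event that the strategy executes $\mathsf Q$, this policy obtains the same reward. Rewards are nonnegative, so summing over these events gives (1).

The alternatives of Thm. 3.4 clearly exclude each other. Suppose no member of $\mathcal Q$ dominates $\mathsf P$. For each $\mathsf Q$, Thm. 3.3 gives an SCM $\mathcal M_{\mathsf Q}$ with binary reward in which $\mathsf P$ has value 1 and $\mathsf Q$ has value at most $\varepsilon/|\mathcal Q|$.

Let $\mathcal M$ run these models in parallel and multiply their rewards. The componentwise policy gives $\mathrm{val}_{\mathcal M}(\mathsf P)=1$. Also $\mathrm{val}_{\mathcal M}(\mathsf Q)\le\mathrm{val}_{\mathcal M_{\mathsf Q}}(\mathsf Q)$, because an agent with perfect recall in $\mathcal M_{\mathsf Q}$ can simulate the other factors. Inequality (1) now gives the second alternative. ∎

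For Cor. 3.5, every member of $\mathcal P$ is dominated by a maximal one, so meeting every maximal class suffices. If a subfamily misses the class of a maximal $\mathsf P$, none of its members dominates $\mathsf P$. Thm. 3.4 then gives an SCM in which all of them are worse than $\mathsf P$. ∎

## D Proofs for Section 4

### D.1 Theorem 4.2

**Lemma D.1.** If the core $K$ of a counterfactual protocol $\mathsf P$ has no conflict, some Fisherian protocol of the same regime dominates $\mathsf P$.

*Proof.* Let $\mathsf Q$ override exactly those $X\in\mathbf X$ that have a child in $K$. Each such $X$ lies outside $K$ and has exactly one port with an edge into $K$. Under fixed timing this determines $\mathsf Q$. Under free timing, $\mathsf Q$ runs only the latents and $K$, in the order of $\mathsf P$, and overrides $X$ at the position of that port.

In both regimes, a member of $K$ precedes the override in $\mathsf Q$ exactly when it precedes the port in $\mathsf P$. Let $R$ consist of $K$ and its latent parents. Condition (C1) follows from (K1), and (C2) from the absence of conflicts.

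For (C3), take a path from $V\in S_q$ that ends with an edge of $q$ into $R$. Let $p$ be the corresponding port. Then $V$ is run before $p$. If $V$ were observable, it would have been read before $q$. So $V$ is latent, and the second vertex $C$ of the path is an observable run before $p$.

Follow a path from $V$ to $Y$ in the graph defining $H_q$, and stop at the first observable run after $q$. The earlier observables on this path have been read, so they are not tails of its edges. The path therefore alternates between latents and members of $K$.

Either $C$ lies on this path, or $C$ is joined through $K$ by a bidirected path to a member of $K$ run after $p$. In both cases $C\in K$, using (K2) in the second. Hence $V\to C$ is shared with its head in $R$. So $R$ is a certificate, and Thm. 3.3 applies. ∎

**Lemma D.2.** If the core $K$ of a counterfactual protocol $\mathsf P$ has a conflict, no Fisherian protocol of the same regime dominates $\mathsf P$.

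*Proof.* Suppose a Fisherian $\mathsf Q$ dominates $\mathsf P$, and let $R$ be a certificate. We prove the following by induction on the construction of $K$:

> Each $V\in K$ lies in $R$, and lies in $H_q$ for every active write $q$ that precedes $\mathrm{Run}(V)$ in $\mathsf Q$.

This holds for $Y$.

Suppose (K1) adds $V$ through an edge $V\to W$. Then $V\notin\mathbf X$, so the edge is natural in $\mathsf Q$, and (C1) gives $V\in R$. An active write $q$ before $\mathrm{Run}(V)$ also precedes $\mathrm{Run}(W)$. Hence $W\in H_q$. Since $V$ is not read before $q$, also $V\in H_q$.

Suppose (K2) adds $V$ through a port $p$ and a bidirected path ending at $W$. We first find a port $p'$, no earlier than $p$, containing an edge $e$ into $R$ that $\mathsf Q$ writes before running $W$. By (C1), $\mathsf Q$ writes every edge into $R$ that belongs to a port.

- If timing is fixed or $W=Y$, take $p'=p$, and let $e$ be an edge of $p$ into the part of $K$ already constructed.
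- Otherwise, $W$ could not be run before $p$. So some port $p'$, no earlier than $p$, has an edge $e$ into $W$ or into an ancestor of $W$ along natural edges of $\mathsf P$. These edges are natural in $\mathsf Q$ too. By (C1), the head of $e$ lies in $R$, and $\mathsf Q$ runs it no later than $W$.

Let $q$ be the write of $\mathsf Q$ containing $e$. By induction $W\in H_q$. The bidirected path, apart from $V$, lies in $R$, and so do its latents by (C1). Latents are never read, so the latent $L$ next to $V$ lies in $S_q$.

The graph $\Gamma_{\mathsf P}$ contains the path $L\to V\to p'$ followed by $e$. By (C3), $V\in R$, and so $V\in H_q$. The arc $V\to p'$ is not shared, so (C3) also gives $V\notin S_q$. Thus $V$ is read before $q$. Any active write $q'$ before $\mathrm{Run}(V)$ precedes $q$, and so $V\in H_q\subseteq H_{q'}$. This completes the induction.

Now let $X$ cause a conflict. It has a child in $K\subseteq R$, so by (C1) $\mathsf Q$ overrides $X$. If $X\in K$, this contradicts the fact that $\mathsf Q$ runs every member of $R$. If two children in $K$ are served by different ports of $X$, it contradicts (C2). ∎

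Lemma D.1 gives (a)⇒(c). Lemma D.2 and Thm. 3.4 give (c)⇒(b). The implication (b)⇒(a) is immediate. ∎

### D.2 Theorem 4.3

The core of a given protocol is computable in polynomial time. This settles fixed timing. Under free timing, an ordering of the ports is a witness, so the problem is in NP.

For hardness we reduce from CNF satisfiability, which is NP-complete (Cook, 1971). Given a formula with variables $x_1,\dots,x_n$ and nonempty clauses $1,\dots,r$, build the following diagram.

- The decision variables are roots $T$ and $X_\lambda$, one for each literal $\lambda$. Each has a single port.
- Add $T\to Y$ and $W_1\to Y$. For every $j$, add $X_{x_j}\to W_j\leftarrow X_{\neg x_j}$.
- For $j<n$, add $W_{j+1}\to B_j\leftrightarrow W_j$.
- For each literal $\lambda$ of clause $i$, add a vertex $C_{i,\lambda}$ with parent $X_\lambda$. These vertices form layer $i$.
- Let $\{W_n\}$ be layer $0$ and $\{T\}$ be layer $r+1$. Join all pairs in consecutive layers by bidirected edges.

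No $X_\lambda$ can enter the core, since it has no bidirected edge and no natural outgoing edge. So the core has a conflict exactly when it contains $T$.

Fix an ordering of the ports. Let the *level* $\ell(V)$ be the position of the last port with an edge into $V$ or into an ancestor of $V$ along natural edges. Set $\ell(V)=0$ if there is none. Since $Y$ has no bidirected edge, (K2) adds $V$ exactly when $V$ is joined through $K$ to a member of $K$ of higher level. Also $\ell(B_j)=\ell(W_{j+1})$.

Suppose $T\in K$. The first vertex of its district to enter $K$ must enter by (K1), so it is $W_n$. Every later one has level below $\ell(W_n)$. These vertices form a connected set containing $W_n$ and $T$, so they meet every layer. Thus every clause has a literal whose port comes before position $\ell(W_n)$. Call such literals *early*.

For $j<n$, the first vertex of the district $\{W_j,B_j\}$ to enter $K$ is likewise $W_j$. Moreover, $W_{j+1}\in K$ requires $B_j\in K$, which requires $W_j\in K$ and $\ell(W_{j+1})<\ell(W_j)$. Hence $\ell(W_j)\ge\ell(W_n)$ for all $j$, so $x_j$ and $\neg x_j$ are never both early. Making the early literals true satisfies the formula.

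Conversely, take a satisfying assignment. Place the ports of the true literals first, then those of the false literals for $j=n,\dots,1$, and finally the port of $T$. Then $\ell(W_n)<\dots<\ell(W_1)$, so $W_1,B_1,W_2,\dots,W_n$ enter the core in turn. A vertex for a true literal then enters from each layer, followed by $T$, whose level is 0. ∎

### D.3 Theorem 4.4

Let $\mathsf P$ be a counterfactual protocol, and let $\sigma$ be the order in which it runs the probes. Let $R$ consist of the district of $Y$ and its latents. We check that $R$ is a certificate for $(\mathsf P,\mathsf P_\sigma)$.

The only natural edges come from latents, and every write is a single edge. So (C1) and (C2) hold.

For (C3), take a path from $V\in S_q$ that ends with the edge of $q$, and let $W$ be the head of that edge. Then $\mathsf P$ runs $V$ before $W$. If $V$ were observable, $\mathsf P_\sigma$ would have read it before $q$. So $V$ is latent, and the first arc is a shared edge into the district. Hence $\mathsf P_\sigma$ dominates $\mathsf P$.

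Next, suppose $R$ is a certificate for $(\mathsf P_\sigma,\mathsf P_\tau)$ with $\sigma\ne\tau$. Let $p$ be a write into $Y$ in $\mathsf P_\sigma$. Its context contains every other member of the district.

We claim that every member of the district lies in $H_q$ for all $q$. This holds for $Y$. Suppose it holds for $W$, and let $V\leftrightarrow W$ have latent $L$, with $V\neq Y$. By (C1), $L\in R$, so $L\in S_q$ for all $q$. Applying (C3) to $L\to V\to p\to Y$ gives $V\in R$, and hence $V\in H_q$ for all $q$. This proves the claim.

Choose probes $V,W$ with $V$ before $W$ in $\sigma$ and after $W$ in $\tau$. Let $q=\{e\}$ be a write into $W$ in $\mathsf P_\tau$. Then $V\in S_q$. In $\Gamma_{\mathsf P_\sigma}$, a context arc leads from $V$ to the source of $e$. This arc is not shared, contradicting (C3). So $\mathsf P_\tau$ does not dominate $\mathsf P_\sigma$.

Finally, each $\mathsf P_\sigma$ is dominated by a counterfactual protocol: write the remaining ports and run all mechanisms as early as possible. That protocol is dominated by some $\mathsf P_\tau$, which forces $\tau=\sigma$. So each $\mathsf P_\sigma$ is equivalent to a counterfactual protocol, and these represent exactly the maximal classes. There are $m!$ of them. ∎
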